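# Confidence Intervals for Deep Learning Forecasts of Stock Index Returns: A Corrected Statement and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jagannathan, Liao and Neuhierl (2024) state that their conditional machine learning forecast of the index return is consistent and asymptotically normal. Counterexamples show that the printed assumptions are incomplete. I complete them with aligned eigenvector signs, relevant instruments, slowly varying coefficients, standard moment and nondegeneracy conditions, and a rate for the networks ($o(N^{-1/4})$ suffices). I then give a short, self-contained proof of both conclusions, with no restriction on the ratio of the number of firms to the window length. The main step is a least squares identity that reduces local principal components to a regression on the true factors. Under further moment, rate and law-of-large-numbers conditions, the standard error is also consistent, once a kernel weight in its formula is corrected.

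*Key words:* forecast confidence intervals, local principal components, neural networks

## 1 Introduction

This paper gives a short proof of a corrected form of Proposition 1 of Jagannathan, Liao and Neuhierl (2024, henceforth JLN), their main theoretical result. JLN fit a neural network to each cross-section of stock returns and extract local principal components from the fitted values. They use these components to average book-to-market ratios, and regress the index return on the lagged averages. The proposition says that the error in the estimated expected return is asymptotically normal. Its variance has one term from the regression and one from the averaging.

The procedure draws on period-by-period learning (Fan et al., 2022) and local principal components (Su and Wang, 2017). The two-term variance goes back to Bai and Ng (2006). Among later studies, Liao et al. (2025) derive intervals for pooled networks, and Djogbenou (2026) obtains rates for rolling-window forecasts based on ordinary principal components. Neither treats the JLN estimator.

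With fixed averaging weights the analysis would be easy, as in Pesaran (2006) and Fan and Liao (2022). Here the weights change every period and depend on later observations. They also come from networks whose error may exceed the standard error of the forecast. The assumptions in JLN are designed for an eigenvector expansion with a separate, estimator-dependent rotation at every date.

I avoid that expansion. A least squares identity shows that the local eigenvectors equal regression coefficients on the true factors, up to a negligible error and one rotation common to all dates. These coefficients are linear in the fitted returns, so one union bound handles the networks. Summation by parts handles the dependence on later observations. Beyond elementary probability and linear algebra, the proof uses only Sauer's lemma and the inequalities of Doob and Weyl.

Several ideas are borrowed. The first-order equivalence of principal components and infeasible least squares is known for static models (Bai, 2003; Barigozzi, 2023). A rotation that does not involve the estimator is used by Jiang et al. (2023). Perturbing a sieve estimator to obtain an approximate first-order condition follows Shen (1997) and Chen and Shen (1998), and JLN's assumptions anticipate this step. The rate for the networks comes from the usual basic inequality (van de Geer, 2000).

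The proposition cannot be proved exactly as printed, because it is false in that form. Section 5 gives counterexamples, and Appendix A.1 separates the original assumptions from my additions. The manuscript of JLN available to me outlines the argument but contains no proof, and I know of no other proof. The comparison of simplicity is therefore with the route that their outline and assumptions describe.

**Notation**

Let $N$ be the number of firms, $T$ the number of dates and $h$ the bandwidth. Put

$$n=Th,\qquad a=n^{-1/2}+N^{-1/2}.$$

The Euclidean or Frobenius norm is $\|\cdot\|$. For arrays with $N$ rows, write $\langle A_1,A_2\rangle=A_1'A_2/N$ and $\|A\|_N=\|A\|/\sqrt N$. Stochastic orders of such arrays refer to $\|\cdot\|_N$. Limits are taken as $N,T\to\infty$. The letters $c,C$ denote positive constants, and "w.p.a.1" means with probability approaching one.

## 2 The Model

Stock returns $x_t\in\mathbb R^N$, book-to-market ratios $v_t\in\mathbb R^N$ and the index return $y_{t+1}$ satisfy

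$$x_t=\beta_{t-1}f_t+u_t,\qquad v_t=\lambda_{t-1}g_t+\eta_t,\qquad y_{t+1}=\rho_t'F_t+\epsilon_{t+1},$$

where $F_t=(1,g_t')'$. The latent factors $f_t$ and $g_t$ have fixed dimensions $K_f\ge K_g$. As in JLN (equation (2.8) and Section 3.5.1), row $i$ of $\beta_{t-1}$ and of $\lambda_{t-1}$ is a function of the characteristics $z_{i,t-1}$. These functions may depend on $t$.

The target is $y_{T+1|T}=\rho_T'F_T$. For the terminal values, write

$$B=\beta_{T-1},\qquad \Lambda=\lambda_{T-1},\qquad \rho=\rho_T=(\rho_0,\rho_g')'.$$

## 3 The Forecast

### 3.1 The algorithm

Let $K(x)=\frac{15}{16}(1-x^2)^2\,1\{|x|\le1\}$, and define

$$k_{st}=\frac{K((s-t)/n)}{\sum_{l=1}^TK((l-t)/n)},\qquad k_t=k_{tT}.$$

These are the weights $K_{s,t}/T$ of JLN's equation (3.7). The proof uses only

$$\sum_sk_{st}=1,\qquad 0\le k_{st}\le \frac Cn1\{|s-t|\le n\},\qquad |k_{s+1,t}-k_{st}|+|k_{s,t+1}-k_{st}|\le \frac C{n^2}.\tag{3.1}$$

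Only the dates $T-n\le t\le T$ and $T-2n\le s\le T$ matter. "Uniformly" refers to these ranges, and $\sum_t$ omits $t=T$.

**Step I.** Let $\hat m_s$ minimize $\sum_i(x_{is}-m(z_{i,s-1}))^2$ over a class DNN of networks. Set $\hat x_{is}=\hat m_s(z_{i,s-1})$.

**Step II.** Let the columns of $\hat W_t$ be the $K_g$ leading eigenvectors of $S_t=\sum_sk_{st}\hat x_s\hat x_s'$, each of length $\sqrt N$. Sign each column to have a nonnegative inner product with the same column of $\hat W_T$.

**Step III.** Set $\hat g_t=\langle\hat W_t,v_t\rangle$, $\hat F_t=(1,\hat g_t')'$, and

$$\hat Q=\sum_tk_t\hat F_t\hat F_t',\qquad \hat\rho=\hat Q^{-1}\sum_tk_t\hat F_ty_{t+1},\qquad \hat y_{T+1|T}=\hat\rho'\hat F_T.$$

This is the kernel version of JLN's regression, to which the normalization and variance formula of their proposition refer.

**Step IV.** Form the residuals $\hat\epsilon_{t+1}=y_{t+1}-\hat\rho'\hat F_t$ and

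$$\hat\eta_T=v_T-\Big(\sum_tk_tv_t\hat g_t'\Big)\Big(\sum_tk_t\hat g_t\hat g_t'\Big)^{-1}\hat g_T.$$

With $\hat w_i'$ denoting row $i$ of $\hat W_T$, set

$$\hat V_\rho=\hat Q^{-1}\Big(n\sum_tk_t^2\hat\epsilon_{t+1}^2\hat F_t\hat F_t'\Big)\hat Q^{-1},\qquad \hat V_F=\frac1N\sum_i\hat\eta_{iT}^2\hat w_i\hat w_i',$$

$$\mathrm{SE}^2=n^{-1}\hat F_T'\hat V_\rho\hat F_T+N^{-1}\hat\rho_g'\hat V_F\hat\rho_g.$$

JLN leave the signs and the construction of $\hat\eta_T$ unspecified. Their formula (4.4) has $k_t$ in place of $nk_t^2$; see Example 4 below.

### 3.2 Intuition for the proof

Regress $\hat x_s$ on the true $f_s$ with weights $k_{st}$, and call the coefficient $B+D_t$. Since residuals are orthogonal to regressors,

$$S_t=(B+D_t)S_{f,t}(B+D_t)'+R_t,\qquad S_{f,t}=\sum_sk_{st}f_sf_s',\tag{3.2}$$

where $R_t$ is the weighted second moment matrix of the residuals. This matrix is quadratic in the fitting error and can be ignored. The eigenvectors of $S_t$ are therefore essentially a rotation of $B+D_t$.

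The error $D_t$ need not be negligible in norm. The forecast, however, depends on it only through inner products with $\Lambda$ and with the noise, and their contribution is negligible.

## 4 Forecast Uncertainty

The assumptions are stated in Appendix A.1. Assumptions 1–4 are the parts of JLN's assumptions that I use. Assumption 5 adds slow variation of $\lambda_t$ and $\rho_t$, instrument relevance, moment and nondegeneracy conditions, and a squared network rate of $o(a)$. Assumption 6 adds moment, rate and law-of-large-numbers conditions for the standard error.

The appendix also defines the limiting Gram matrix $Q$, the score covariances $\Omega_1,\Omega_2$ and the instrument matrix $\Pi$. Put

$$V_\rho=Q^{-1}\Omega_1Q^{-1},\qquad V_F=\Pi\Omega_2\Pi',\qquad \sigma^2=\frac1{Th}F_T'V_\rho F_T+\frac1N\rho_g'V_F\rho_g.$$

**Proposition 1.** *Let the forecast be computed as in Section 3.1.*

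*(i) Under Assumptions 1–5,*

$$\hat y_{T+1|T}-y_{T+1|T}=F_T'Q^{-1}\sum_tk_tF_t\epsilon_{t+1}+\rho_g'\Pi\langle B,\eta_T\rangle+o_P(\sigma).\tag{4.1}$$

*Consequently $\hat y_{T+1|T}-y_{T+1|T}\to^P0$ and*

$$\frac{\hat y_{T+1|T}-y_{T+1|T}}{\sigma}\to^d\mathcal N(0,1).$$

*(ii) Under Assumptions 1–6, $\hat V_\rho$ and $\hat V_F$ are consistent for $V_\rho$ and $V_F$ up to the rotation of the factors, and $\mathrm{SE}/\sigma\to^P1$.*

The result covers all fixed $K_f\ge K_g$ and any behavior of $N/(Th)$. It allows $\rho_g=0$, correlation between $u_t$ and $\eta_t$, and characteristics that respond to past shocks. No sample splitting is used.

## 5 Comparison with the Original Statement

### 5.1 What the proof does without

The table lists the hypotheses of JLN that are no longer needed, with the argument that takes their place.

| Hypothesis in JLN | Replacement |
|---|---|
| Second derivatives of the betas, the factor moments and an eigenvector path (Assumption 3) | Lipschitz loadings, frozen at date $T$ |
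| Two high-level uniform rate bounds, one involving the estimated eigenvectors (Assumption 4(ii)) | Identity (3.2) and Lemma 1 |
| A probability limit for the estimator-dependent rotations $\Upsilon_t$ (Assumption 4(ii)) | One rotation built from the true betas and factors |
| A Lipschitz projection onto the network class (Assumption 4(iii)) | A union bound over pairs of networks |

### 5.2 Why the statement needs correcting

The examples share a baseline. Let $N$ be even, $T=N^2$ and $n=N$. All betas and loadings equal one, $u_t=0$ and $y_t=f_t$. The pairs $(g_t,f_{t+1})\in\{\pm1\}^2$ are i.i.d., with

$$\mathbb Eg_t=0,\qquad \mathbb E(f_{t+1}\mid g_t)=(1+g_t)/3.$$

The $\eta_{it}$ are independent symmetric signs, independent of everything else. The characteristic is $z_i=(-1)^i$, and DNN represents every function on these two points.

JLN's printed Assumptions 1–4, read as in Appendix A.1, hold in every example. Indeed, the variables are bounded, the betas are constant, $B'u_t=0$, and $S_{f,t}$ is a fixed diagonal matrix up to $O(1/n)$. The approximation errors vanish and the projection onto DNN is Lipschitz. The required central limit theorem concerns sums of bounded independent variables.

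**Example 1 (signs and drift).** Without a sign rule, one may take $\hat W_t=\mathbf 1$ for $t<T$ and $\hat W_T=-\mathbf 1$. The forecast is then $(1-g_T)/3+o_P(1)$, which is inconsistent. The same happens with aligned signs if $\lambda_{T-1}=-\mathbf 1$. JLN's Assumption 3 permits this, since it places no regularity on the path of $\lambda$.

**Example 2 (relevance).** Add a second stock factor $2\kappa(-1)^tf_t$ with beta $z_i$, where $\kappa$ is a single independent symmetric sign. The index is unchanged, and $\langle B,\Lambda\rangle=(1,0)'$ has full rank. But $S_{f,t}=\operatorname{diag}(1,4)+O(1/n)$, so $\hat W_t=z+O(1/n)$ up to a common sign. Thus $\sqrt N\hat g_t=\sqrt N\langle z,\eta_t\rangle+o(1)$ is asymptotically pure noise. The forecast tends to $1/3$ and is inconsistent. The rank condition must concern the $K_g$ instruments actually used.

**Example 3 (the network rate).** Put $\ell=\lceil\sqrt N\log N\rceil$ and $\theta=\ell/N$. Let $e_0,\dots,e_\ell$ be the coordinate vectors of $\mathbb R^{\ell+1}$.

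Half the firms have $z_i=e_0$ and $\beta_i=\lambda_i=1$, and they make up the index. The others have zero loadings. Among these, $\ell$ firms have characteristics $e_1,\dots,e_\ell$, and the rest have $z_i=0$. For those $\ell$ firms and $s>T-n$, let $u_{is}$ be new independent symmetric signs. All other $u_{is}$ are zero. Use the ReLU networks

$$m(z)=c_0z_0+\Big(\sum_{j\ge1}c_jz_j\Big)^+.$$

The pseudo-dimension is $\ell+1$. Assumptions 1–5 hold except 5(iv), which fails only by a factor $\log^2N$.

The fit is exactly $\hat x_s=Bf_s+u_s^+$, where $u_s^+\perp B$ and $\|u_s^+\|_N^2\le\theta$. Write $\hat W_t=\alpha_tB+\omega_t$ with $\omega_t\perp B$ and $\alpha_t>0$. The leading eigenvalue of $S_t/N$ tends to $1/2$. Projecting the eigenvector equation off $B$ therefore gives

$$\|\omega_t\|_N=\alpha_t\Big\|\sum_sk_{st}u_s^+f_s\Big\|_N(1+o(1)).$$

Put $\gamma_t=\sum_{s>T-n}k_{st}$. By Hoeffding's inequality, the $\ell$ noisy coordinates of the sum above equal $\gamma_t/6+o_P(1)$, and $\langle\hat W_t,\eta_t\rangle=o_P(\theta)$, both uniformly. Since $\alpha_t^2/2+\|\omega_t\|_N^2=1$,

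$$\sqrt2\,\hat g_t=(1-\theta\gamma_t^2/36)g_t+o_P(\theta).$$

As $\gamma_T=1$, the normal equations yield

$$\hat y_{T+1|T}-y_{T+1|T}=-\frac\theta{108}\Big(1-\sum_tk_t\gamma_t^2\Big)g_T+o_P(\theta).$$

The bracket has a positive limit, so the standardized error grows like $\log N$.

This network has one fixed output weight. The example shows that conditions on dimension, approximation and projection of the printed kind cannot replace Assumption 5(iv). It does not settle whether that rate can be relaxed for particular unconstrained architectures.

**Example 4 (the standard error).** In the baseline, $n\sum_tk_t^2\to4\int_{-1}^0K^2=10/7$. Hence $\Omega_1=\frac{10}7\mathbb E(\epsilon_{t+1}^2F_tF_t')$. With $k_t$ in place of $nk_t^2$, as in JLN's (4.4), $\hat V_\rho$ converges to $\frac7{10}V_\rho$.

## 6 Conclusion

Under the completed assumptions, the JLN forecast behaves to first order as if its averaging weights were known and constant. The proof needs one least squares identity, one union bound and one summation by parts. The examples show that sign alignment, slow variation of $\lambda_t$, relevance and the network rate cannot simply be omitted. I do not claim that the remaining added regularity conditions are minimal.

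## A Technical Appendix

### A.1 Technical Assumptions

Let $\mathcal I_t$ be generated by all variables dated $t$ or earlier, including the characteristics $z_t$.

#### A.1.1 Assumptions taken from JLN

**Assumption 1** (Errors). *(i) Both $u_t$ and $\eta_t$ have mean zero given $(\mathcal I_{t-1},f_t,g_t)$.*

*(ii) For $s\le T$, $e\in\{u_s,\eta_s,\eta_T\}$ and $w\in\mathbb R^N$,*
$$\mathbb E[\exp(w'e)\mid z_{s-1},f_s,g_s]\le\exp(C\|w\|^2).$$

Part (ii) follows from (i) and JLN's cross-sectional independence and sub-Gaussianity. I read both as holding conditionally on the characteristics and factors.

**Assumption 2** (Bounds). *(i) $\mathbb E\|f_t\|^2+\mathbb E\|g_t\|^2\le C$ and $\|\beta_t\|_N+\|\lambda_t\|_N\le C$.*

*(ii) The constant matrices $\Sigma_\beta=\operatorname{plim}\langle B,B\rangle$ and $\Sigma_f=\operatorname{plim}S_{f,T}$ are positive definite, and $\Sigma_f\Sigma_\beta$ has distinct eigenvalues.*

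**Assumption 3** (Slow variation). *$\|\beta_{s-1}-B\|_N\le Ch$ uniformly.*

Three quantities describe the networks.

- Let $p\ge1$ be the pseudo-dimension of DNN, that is, the VC dimension of its subgraphs. Put $\delta^2=p\log(NT)/N$.
- Let $\varphi$ be such that, for each $s$, some network is within $\varphi$ of $\beta_{s-1}f_s$ at every firm.
- Fix $\varepsilon>0$ and put $\tau=\varepsilon/\sqrt N$. Let $r$ be such that, for each $s$, each network $m$ and each column $b$ of $(\beta_{s-1},\lambda_{s-1})$, both $m+\tau b$ and $m-\tau b$ are within $r$ of some network at every firm.

If $\varphi$ or $r$ is random, conditions on it are understood in probability.

**Assumption 4** (Convergence). *(i) Uniformly, $S_{f,t}=\Sigma_f+o_P(1)$, and the off-diagonal entries of $\Sigma_\beta^{1/2}S_{f,t}\Sigma_\beta^{1/2}$ are $o_P(n^{-1/2})$.*

*(ii) Conditionally on $(f_T,g_T)$,*
$$\Big(\sqrt n\sum_tk_tF_t\epsilon_{t+1},\ \sqrt N\langle B,\eta_T\rangle\Big)\to^d\mathcal N\big(0,\operatorname{diag}(\Omega_1,\Omega_2)\big).$$
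*That is, the bounded-Lipschitz distance between the conditional law and the limit tends to zero in probability.*

*(iii) $Th\to\infty$, $Th^3\to0$, and $r^2+r\varphi+r\delta=o(1/N)$ for each fixed $\varepsilon$.*

The first claim in (i) follows by averaging the third bound of JLN's Assumption 4(ii) over firms. The second is their Assumption 4(i), because their $\Sigma_{\beta,t}$ equals $\Sigma_\beta+O(h)$. Part (ii) omits their invertible limiting rotation.

JLN leave three symbols undefined: the noise $\xi_T$ in their central limit theorem, and the direction and step in their $r_T$. I take these to be $\eta_T$, the loading functions and $\pm\varepsilon/\sqrt N$. The step needs some lower bound, since the condition on $r$ is otherwise empty.

#### A.1.2 Additional assumptions

Choose $\bar\Upsilon$ so that $\bar\Upsilon'\Sigma_\beta\bar\Upsilon=I$ and $\bar\Upsilon^{-1}\Sigma_f(\bar\Upsilon^{-1})'$ is diagonal with decreasing entries. It is unique up to column signs. Let $\bar G'$ consist of its first $K_g$ columns.

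**Assumption 5** (Completion). *(i) The $\rho_t$ are nonrandom and bounded, and $\|\rho_s-\rho\|+\|\lambda_{s-1}-\Lambda\|_N\le Ch$ uniformly.*

*(ii) $\langle B,B\rangle=\Sigma_\beta+O_P(a)$. Also $\langle B,\Lambda\rangle\to^P\Sigma_{\beta\lambda}$, a constant matrix for which $\bar G\Sigma_{\beta\lambda}$ is invertible.*

*(iii) $\mathbb E(\epsilon_{t+1}\mid\mathcal I_t)=0$, $\mathbb E\|F_t\epsilon_{t+1}\|^2\le C$ and $\sum_tk_tF_tF_t'\to^PQ$. The constant matrices $Q,\Omega_1,\Omega_2$ are positive definite.*

*(iv) $\delta^2+\varphi^2=o(a)$.*

Define $\Pi=(\bar G\Sigma_{\beta\lambda})^{-1}\bar G$. It does not depend on the choice of signs.

Slow variation of $\rho_t$ and relevance of the instruments are assumed in JLN's text (Sections 2 and 3.5.1), but not in their formal list. The two limits in (ii) hold when firms are sampled at random from a fixed population with bounded loadings. Part (iii) collects the usual regression and nondegeneracy conditions. Part (iv) holds if $\delta+\varphi=o(N^{-1/4})$. It also follows from Assumption 4(iii) whenever $\delta+\varphi=O(\sqrt N r)$.

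**Assumption 6** (Standard error only). *The entries of $\beta_t$ and $\lambda_t$ are uniformly bounded, $\mathbb E\|g_t\|^4\le C$, and $(\delta^2+\varphi^2)\log(NT)\to0$. Moreover,*
$$n\sum_tk_t^2\epsilon_{t+1}^2F_tF_t'\to^P\Omega_1,\qquad \frac1N\sum_i\eta_{iT}^2\beta_{i,T-1}\beta_{i,T-1}'\to^P\Omega_2.$$

The rate here also follows from $\delta+\varphi=o(N^{-1/4})$, since $\log(NT)\le N\delta^2$.

### A.2 Three Lemmas

Assumptions 1–5 are in force from now on. Note that $Th^3\to0$ means $h=o(n^{-1/2})$.

The first lemma allows weights that depend on the future, provided that they move slowly.

**Lemma 1.** *Let $\mu_t$ be martingale differences in a Euclidean space of any dimension, with inner product $(\cdot,\cdot)$. Suppose they are indexed by at most $3n$ consecutive dates and $\mathbb E\|\mu_t\|^2\le C$. For each integer $1\le J\le n$ there is a random variable $Z_J$ with $\mathbb EZ_J\le16\sqrt C$ such that*

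$$\Big|n^{-1/2}\sum(Y_t,\mu_t)\Big|\le\big(\alpha\sqrt J+L/\sqrt J\big)Z_J$$

*simultaneously for all $\alpha,L$ and all sequences with $\|Y_t\|\le\alpha$ and $\|Y_{t+1}-Y_t\|\le L/n$. In particular, the left side is $o_P(1)$ for any random sequence with $\alpha=o_P(1)$ and $L=O_P(1)$.*

*Proof.* Cut the dates into at most $J$ blocks of length at most $4n/J$. Let $\Xi_j$ be the largest norm of an initial partial sum of the $\mu_t$ in block $j$. Doob's inequality gives $\mathbb E\Xi_j^2\le16Cn/J$. By summation by parts, block $j$ contributes at most $(\alpha+4L/J)\Xi_j$ to the sum. Take $Z_J=4(nJ)^{-1/2}\sum_j\Xi_j$. For the last claim, let $n\to\infty$ and then $J\to\infty$. ∎

The second lemma contains everything needed about the networks.

**Lemma 2.** *Let $d_s=\hat x_s-\beta_{s-1}f_s$, and let $b$ be any column of $(\beta_{s-1},\lambda_{s-1})$. Uniformly in $s$,*

$$\|d_s\|_N=O_P(\delta+\varphi),\qquad \langle d_s,\eta_T\rangle=o_P(a),\qquad \langle b,d_s-u_s\rangle=o_P(N^{-1/2}).$$

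*Also, w.p.a.1, $\|\eta_s\|_N\le C$ and $\|\langle\beta_{s-1},\eta_s\rangle\|\le C\delta$ for all $s$.*

*Proof.* **A union bound.** Fix $\varepsilon$ and condition on $(z_{s-1},f_s,g_s)$. Identify each network with its vector of values at $z_{s-1}$, and let

$$\mathcal D_s=\{m-\beta_{s-1}f_s:m\in\mathrm{DNN}\}\cap[-N,N]^N.$$

Sauer's (1972) lemma says that a class of VC dimension $p$ picks out at most $(M+1)^p$ subsets of $M$ points. Apply it to the comparisons of each coordinate with the multiples of $N^{-2}$ in $[-N,N]$. It follows that $\mathcal D_s$ has a sup-norm $N^{-2}$-net of size at most $(3N^4+1)^p$.

Let $\mathcal V_s$ consist of $\mathcal D_s$, the columns $b$, and the vectors $d^*-d\pm\tau b$ with $d,d^*\in\mathcal D_s$. This set has a $2N^{-2}$-net whose size has logarithm at most $Cp\log N$.

For $e\in\{u_s,\eta_s,\eta_T\}$ and fixed $w$, Assumption 1(ii) gives

$$P\big(|\langle e,w\rangle|>x\|w\|_N\big)\le2\exp(-cNx^2).$$

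Apply this on the net with $x=C\delta$. Apply it also with $x=C$ on a $\frac12$-net of the unit sphere, which needs at most $5^N$ points. Take expectations and sum over $s$, using $\log T\le N\delta^2=o(N)$. Then, w.p.a.1, for all $s$, all three choices of $e$ and all $w\in\mathcal V_s$,

$$\|e\|_N\le C,\qquad |\langle e,w\rangle|\le C\delta\|w\|_N+CN^{-2}.\tag{A.1}$$

This proves the last sentence of the lemma. Work on this event and drop the subscript $s$.

**The rate.** Choose $d^*\in\mathcal D$ with entries bounded by $\varphi$. Least squares gives $\|u-d\|_N\le\|u-d^*\|_N$. Hence $\|d\|_N\le C$, so the entries of $d$ are at most $C\sqrt N$ in size and $d\in\mathcal D$. Expanding the squares and using (A.1),

$$\|d\|_N^2\le\varphi^2+2\langle u,d-d^*\rangle\le\varphi^2+C\delta(\|d\|_N+\varphi)+CN^{-2}.$$

Thus $\|d\|_N\le C(\delta+\varphi)$. By (A.1) and Assumption 5(iv), $|\langle d,\eta_T\rangle|\le C\delta(\delta+\varphi)=o(a)$.

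**The first-order condition.** For either sign, there is a network $\hat x\pm\tau b+w$ with the entries of $w$ bounded by $r$. Its error $d\pm\tau b+w$ lies in $\mathcal D$, so $w\in\mathcal V$. This network fits no better than $\hat x$, and therefore

$$2\langle u-d,\pm\tau b+w\rangle\le\|\pm\tau b+w\|_N^2\le C\tau^2+2r^2.$$

Bound $\langle u,w\rangle$ by (A.1) and $\langle d,w\rangle$ by Cauchy–Schwarz. The two signs together give

$$\tau|\langle u-d,b\rangle|\le C(\tau^2+r^2+r\delta+r\varphi+N^{-2})=C\tau^2+o(1/N).$$

So $\sqrt N|\langle u-d,b\rangle|\le C\varepsilon+o(1)$, with $C$ independent of $\varepsilon$. Let $\varepsilon\downarrow0$. ∎

The third lemma compares all the estimated weights with a single matrix.

**Lemma 3.** *There is a random matrix $G$, equal to $\bar G+o_P(1)$ up to row signs, such that $X_t=\hat W_t-BG'$ satisfies, uniformly,*

$$\|X_t\|_N^2=o_P(a),\qquad\langle X_t,\Lambda\rangle=o_P(a),\qquad\langle X_T,\eta_T\rangle=o_P(a),$$

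*and $X_{t+1}-X_t=O_P(1/n)$ for $t<T$.*

*Proof.* All orders below are uniform.

**Regression on the true factors.** In (3.2),

$$D_t=\sum_sk_{st}(\hat x_s-Bf_s)f_s'S_{f,t}^{-1}=\sum_sk_{st}d_sf_s'S_{f,t}^{-1}+O_P(h).$$

By Lemma 2,

$$q_t:=\sum_sk_{st}\|\hat x_s-Bf_s\|_N^2=O_P(\delta^2+\varphi^2+h^2)=o_P(a).$$

Least squares gives $\operatorname{tr}R_t/N\le q_t$, and Cauchy–Schwarz gives $\|D_t\|_N^2=O_P(q_t)$.

Let $b$ be a column of $(B,\Lambda)$, and let $b_s$ be the same column of $(\beta_{s-1},\lambda_{s-1})$. Lemma 2 and slow variation give $\langle b,d_s\rangle=\langle b_s,u_s\rangle+o_P(a)$. By Assumptions 1 and 2, the vectors $\sqrt N\langle b_s,u_s\rangle f_s$ are martingale differences with bounded second moments. Lemma 1, with $J=1$ and $Y_s=nk_{st}$, shows that $\sum_sk_{st}\langle b_s,u_s\rangle f_s=O_P((nN)^{-1/2})$. Together with the bound on $\langle d_s,\eta_T\rangle$, this proves

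$$\operatorname{tr}R_t/N+\|D_t\|_N^2+\|\langle D_t,(B,\Lambda,\eta_T)\rangle\|=o_P(a).\tag{A.2}$$

**One rotation serves all dates.** Choose $\Upsilon$ with $\Upsilon'\langle B,B\rangle\Upsilon=I$ such that

$$M_t=\Upsilon^{-1}S_{f,t}(\Upsilon^{-1})'$$

is diagonal at $t=T$, with decreasing entries. By Assumption 2(ii), these entries have distinct positive limits, and $\Upsilon=\bar\Upsilon+o_P(1)$ up to column signs. Also $M_t=M_T+o_P(1)$.

Put $E=\langle B,B\rangle-\Sigma_\beta$. Direct multiplication gives

$$\begin{aligned}\Upsilon(M_tM_T-M_TM_t)\Upsilon'={}&(S_{f,t}\Sigma_\beta S_{f,T}-S_{f,T}\Sigma_\beta S_{f,t})\\&+(S_{f,t}-S_{f,T})ES_{f,T}-S_{f,T}E(S_{f,t}-S_{f,T}).\end{aligned}$$

The first bracket is $o_P(a)$ by Assumption 4(i), because diagonal matrices commute. The other terms are $o_P(1)O_P(a)$. Entry $(j,l)$ of $M_tM_T-M_TM_t$ equals $(M_t)_{jl}\{(M_T)_{ll}-(M_T)_{jj}\}$. Hence the off-diagonal entries of $M_t$ are $o_P(a)$.

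**The eigenvectors.** Let $P_t=(B+D_t)\Upsilon$, so that (3.2) reads $S_t=P_tM_tP_t'+R_t$. Since $R_t$ is positive semidefinite, (A.2) gives

$$\langle P_t,P_t\rangle=I+o_P(a),\qquad (S_t/N)P_t=P_t\operatorname{diag}(M_t)+o_P(a).\tag{A.3}$$

Moreover, $S_t/N$ is within $o_P(1)$ of $B\Upsilon M_T\Upsilon'B'/N$ in operator norm. By Weyl's inequality, its ordered eigenvalues are within $o_P(1)$ of the diagonal entries of $M_T$ followed by zeros.

Now use an elementary fact, the simplest case of Davis and Kahan (1970). Suppose $A$ is symmetric and all its eigenvalues but one are at least $c$ away from $\nu$. For any $w$, the remaining eigenvector $\hat w$, with $\|\hat w\|_N=1$ and a suitable sign, satisfies

$$\|\hat w-w\|_N\le\frac2c\|Aw-\nu w\|_N+\big|\|w\|_N-1\big|.\tag{A.4}$$

Indeed, expanding in an eigenbasis shows that the part of $w$ orthogonal to $\hat w$ has norm at most $\|Aw-\nu w\|_N/c$.

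By (A.3) and (A.4), each column of $\hat W_t$ equals the corresponding column of $P_t$, up to sign and $o_P(a)$. Since $P_t=B\Upsilon+o_P(1)$, the rule in Step II makes these signs the same at all dates, w.p.a.1. Absorb them into $\Upsilon$, and let $G'$ be its first $K_g$ columns. Then $X_t=D_tG'+o_P(a)$, and (A.2) gives the first three claims.

Finally, (3.1) bounds the operator norm of $(S_{t+1}-S_t)/N$ by $Cn^{-2}\sum_{s\ge T-2n}\|\hat x_s\|_N^2=O_P(1/n)$. Apply (A.4) with $A=S_{t+1}/N$, $w$ a column of $\hat W_t$, and $\nu$ its eigenvalue for $S_t/N$. The signs agree, because $\hat W_t$ and $\hat W_{t+1}$ both equal $BG'+o_P(1)$. This gives the last claim. ∎

### A.3 Proof of Proposition 1(i)

Let $H=G\langle B,\Lambda\rangle$. By Assumption 5(ii), $H^{-1}=O_P(1)$ and $H^{-1}G\to^P\Pi$. An invertible transformation of the regressors does not change a least squares forecast. So replace $\hat g_t$ by

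$$\tilde g_t=H^{-1}\hat g_t=g_t+\Delta_t,$$

and write $\tilde F_t,\tilde Q,\tilde\rho$ for the resulting quantities in Step III.

Put $\zeta_t=\langle\beta_{t-1},\eta_t\rangle$. Assumption 1(ii) gives $\mathbb E(\|\zeta_t\|^2\mid g_t)\le C/N$ and $\mathbb E(\|\eta_t\|_N^2\mid g_t)\le C$. From $\hat g_t=\langle BG'+X_t,v_t\rangle$ and slow variation, uniformly,

$$H\Delta_t=G\zeta_t+\langle X_t,v_t\rangle+O_P(h)\|F_t\|.\tag{A.5}$$

Since $\langle X_t,\Lambda\rangle=o_P(a)$, this also gives

$$H\Delta_t=G\zeta_t+\langle X_t,\eta_t\rangle+o_P(a)\|F_t\|.\tag{A.6}$$

Four estimates follow.

(a) $\Delta_T=\Pi\zeta_T+o_P(a)$. Use (A.6) and $\langle X_T,\eta_T\rangle=o_P(a)$.

(b) $\sum_tk_t\|\Delta_t\|^2=o_P(a)$. The three terms of (A.6) contribute $O_P(1/N)$, $o_P(a)$ and $o_P(a^2)$.

(c) $\sum_tk_t\Delta_tF_t'=o_P(a)$. Use (A.6) again. The martingale sum $\sum_tk_t\zeta_tF_t'$ has second moment $O(1/(nN))$. For the second term, apply Lemma 1 with inner product $\langle\cdot,\cdot\rangle$, with $Y_t$ a column of $nk_tX_t$, and with $\mu_t$ a column of $\eta_tF_t'$. Lemma 3 and (3.1) give $\alpha=o_P(1)$ and $L=O_P(1)$, so this term contributes $o_P(n^{-1/2})$. The third term contributes $o_P(a)$.

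(d) $\sum_tk_t\Delta_t\epsilon_{t+1}=o_P(n^{-1/2})$. Use (A.5). Let $\chi_t$ indicate the $\mathcal I_t$-measurable event $\{\|\eta_t\|_N\le C,\ \|\zeta_t\|\le C\delta\}$. By Lemma 2, all $\chi_t$ equal one w.p.a.1. The martingale sum $\sum_tk_t\chi_t\zeta_t\epsilon_{t+1}$ has second moment $O(\delta^2/n)$. For the second term, apply Lemma 1 with the same $Y_t$ and with $\mu_t=\chi_tv_t\epsilon_{t+1}$, noting that $\|\mu_t\|_N\le C\|F_t\epsilon_{t+1}\|$. The third term contributes $O_P(h)$.

Let $a_0=n^{-1/2}+\|\rho_g\|N^{-1/2}$, so that $\|\rho_g\|a\le Ca_0$. By (b), $\tilde Q\to^PQ$. Substitute

$$y_{t+1}=\rho'\tilde F_t+\epsilon_{t+1}-\rho_g'\Delta_t+(\rho_t-\rho)'F_t$$

into the normal equations. By (b)–(d) and Assumption 5(i),

$$\tilde\rho-\rho=Q^{-1}\sum_tk_tF_t\epsilon_{t+1}+o_P(a_0).\tag{A.7}$$

The forecast error equals $\tilde F_T'(\tilde\rho-\rho)+\rho_g'\Delta_T$. Thus (a) and (A.7) give (4.1) with remainder $o_P(a_0)$. The matrices $V_\rho$ and $V_F$ are positive definite and $\|F_T\|\ge1$, so $\sigma\ge ca_0$. This proves (4.1).

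Standardize the vector in Assumption 4(ii) by its limiting covariance. The leading term of (4.1), divided by $\sigma$, is the inner product of this vector with a unit vector that depends only on $g_T$. Conditionally on $(f_T,g_T)$, that inner product is a fixed 1-Lipschitz map, and it sends the standard normal law to $\mathcal N(0,1)$. Assumption 4(ii) therefore gives the normal limit. Consistency follows from $\sigma=O_P(a)$. ∎

### A.4 Proof of Proposition 1(ii)

By Cauchy–Schwarz, an $O_P(1)$ weighted average of outer products changes by $o_P(1)$ when its vectors change by $o_P(1)$ in weighted mean square. I apply this to each limit in Assumption 6.

**The matrix $\hat V_\rho$.** By (A.6) and Lemmas 2 and 3, $\Delta_t=o_P(1)\|F_t\|$ uniformly. By (A.7), the same holds for $\hat\epsilon_{t+1}-\epsilon_{t+1}$. Hence

$$\|\tilde F_t\hat\epsilon_{t+1}-F_t\epsilon_{t+1}\|\le o_P(1)\big(\|F_t\epsilon_{t+1}\|+\|F_t\|^2\big).$$

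The bracket has a bounded second moment and $nk_t^2\le Ck_t$. With $\bar H=\operatorname{diag}(1,H)$, it follows that $\bar H'\hat V_\rho\bar H\to^PV_\rho$.

**The matrix $\hat V_F$.** The residual $\hat\eta_T$ is unchanged when $\tilde g_t$ replaces $\hat g_t$. The martingale sum $\sum_tk_t\eta_tg_t'$ is $O_P(n^{-1/2})$, so (b) gives

$$\sum_tk_tv_t\tilde g_t'=\Lambda\sum_tk_tg_tg_t'+o_P(1).$$

Therefore $\|\hat\eta_T-\eta_T\|_N=o_P(1)$. Sub-Gaussianity gives $\max_{i,t}|\eta_{it}|=O_P(\sqrt{\log NT})$. Since the loadings are bounded, the formula for $\hat\eta_T$ gives the same order for $\max_i|\hat\eta_{iT}|$.

The eigenvector equation reads $\hat W_T=\sum_sk_{sT}\hat x_sc_s'$. Here $c_s$ is $\langle\hat W_T,\hat x_s\rangle$ divided entrywise by the leading eigenvalues of $S_T/N$, so $\sum_sk_{sT}\|c_s\|^2=O_P(1)$. Put

$$U=\sum_sk_{sT}\beta_{s-1}f_sc_s'.$$

Its rows $U_i'$ are uniformly $O_P(1)$, and $\|\hat W_T-U\|_N=O_P(\delta+\varphi)$ by Lemma 2. With $w_i=G\beta_{i,T-1}$,

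$$\hat\eta_{iT}\hat w_i-\eta_{iT}w_i=\hat\eta_{iT}(\hat w_i-U_i)+(\hat\eta_{iT}-\eta_{iT})U_i+\eta_{iT}(U_i-w_i).$$

The first term has mean square $O_P((\delta+\varphi)^2\log NT)=o_P(1)$, and the second has mean square $o_P(1)$. The mean square of the third is at most

$$\Big(\frac1N\sum_i\eta_{iT}^4\Big)^{1/2}\max_i\|U_i-w_i\|\;\|U-BG'\|_N=o_P(1).$$

Thus $\hat V_F=G\Omega_2G'+o_P(1)$, and $H^{-1}\hat V_F(H^{-1})'\to^PV_F$.

Finally, $\tilde F_T=F_T+o_P(1)$, and (A.7) gives $N^{-1/2}(\tilde\rho_g-\rho_g)=o_P(a_0)$. Hence

$$\mathrm{SE}^2=n^{-1}\tilde F_T'\{V_\rho+o_P(1)\}\tilde F_T+N^{-1}\tilde\rho_g'\{V_F+o_P(1)\}\tilde\rho_g=\sigma^2+o_P(a_0^2).$$

Since $\sigma\ge ca_0$, it follows that $\mathrm{SE}/\sigma\to^P1$. ∎
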